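# Matching Any Learner on Any Estimable Metric from Positive-unlabeled Data with a Known Class-prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are often judged by metrics, such as the partial AUC (pAUC), that are not averages of a loss over instances. Methods for maximizing them from positive and unlabeled (PU) data have been derived one metric at a time. This paper gives a general reduction, assuming a known class-prior. Take any learner that uses $m$ labeled negatives and any $[0,1]$-valued metric computed on $k$ test instances per class. For a fixed class-prior, $\widetilde O(mk/\epsilon^2)$ PU instances suffice to select pseudo-negatives on which the learner loses at most $\epsilon$ in expectation, for every data distribution. The selection takes exponential time but needs no bound on model complexity. For small $\epsilon$, its sample size is worst-case optimal up to logarithms. Conversely, a metric of discrete scores that is uniformly continuous in total variation admits a reduction preserving the model class only if it can be estimated from a finite test set. For the pAUC over false positive rates in $[0,\beta]$, with small $\beta$, constant accuracy and $m\ge1/\beta$, we determine the worst-case numbers of positive and of unlabeled instances up to a logarithm.

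## 1 Introduction

The partial area under the ROC curve (pAUC) measures how well a score function detects positives while the false positive rate (FPR) stays in a prescribed range. It matters in security and medical screening, where reliably labeled negatives are scarce. A classifier must then be trained from positive and unlabeled (PU) data in place of positive and negative (PN) data.

The usual approach writes the negative distribution as a signed combination of the positive and marginal distributions. This is immediate for an expected loss. The pAUC is harder because its thresholds depend on the negative distribution. Kumagai et al. (2026) rewrote these thresholds too, and proved uniform convergence when the level sets of the score functions have finite VC dimension. However, each further metric needs its own derivation, and the guarantee does not cover learners that succeed without uniform convergence.

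A second approach selects pseudo-negatives and passes them to an existing PN learner. It applies to any learner. It is usually regarded as a heuristic, because negatives cannot in general be recognized in unlabeled data.

In this paper, we ask which metrics allow *every* PN learner to be matched from PU data, and at what cost. We show that pseudo-negative selection answers this question. The selected instances need not be negative. They only have to serve the given learner as well as true negatives do, as judged on genuine test data.

The contributions are as follows. All of them assume a known class-prior.

1. For a fixed class-prior, any learner with $m$ negatives can be matched within $\epsilon$, on any $[0,1]$-valued metric of $k$ test instances per class, with $\widetilde O(mk/\epsilon^2)$ additional PU instances (Theorem 4.1). For small $\epsilon$, no selection rule improves this product by more than logarithmic factors (Theorem 5.1).
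2. Among metrics of discrete scores that are uniformly continuous in total variation, a reduction preserving the model class exists exactly for those that can be estimated from finite test sets (Theorem 4.2).
3. For the pAUC on $[0,\beta]$ and class-prior $\pi$, each labeled negative can be replaced by about $\pi^2/((1-\pi)^2\beta)$ labeled positives and $1/\pi$ times as many unlabeled instances. This holds for a given target value, constant accuracy and small $\beta$. When $m\ge1/\beta$, both numbers are optimal up to a logarithm among all PU learners (Corollary 4.3 and Theorem 5.2).

These results concern sample size. The selection rule solves an exponentially large linear program, and we report no experiments.

## 2 Related Work

Risk rewriting has been developed for classification (du Plessis et al., 2015), the AUC (Sakai et al., 2018), multicalibration (Futami & Ishida, 2026) and the pAUC (Kumagai et al., 2026). Van Rooyen & Williamson (2015) treat expected losses under general invertible corruptions. Statistical query algorithms can also be simulated from PU data (Denis, 1998). Our reduction restricts neither the form of the metric nor the way the learner uses its sample.

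Pseudo-negative selection, and the device of mixing labeled positives into unlabeled data, appear in Liu et al. (2002). Iwata et al. (2020) select pseudo-negatives for the pAUC by their ranks.

The closest black-box technique runs a learner on all labelings of a small sample and validates the resulting models (Hopkins et al., 2022). For a fixed class-prior, this gives $2^{O(m)}$ candidates. Validating them with the bound of Kumagai et al. takes $O(m/(\beta^2\epsilon^2))$ instances. Our rule avoids estimating the metric of each candidate and needs $\widetilde O(m/(\beta\epsilon^2))$.

The proof develops the pinning lemma of Montanari (2008) and Raghavendra & Tan (2012), which says that revealing random coordinates decorrelates the others. Processes revealing only positive coordinates appear in the study of Markov chains (Chen & Eldan, 2022). Our Lemma A.2 shows that, for arbitrary binary vectors, such one-sided information gives the usual decorrelation rate up to a logarithm. Combining posterior sampling, a convex potential and minimax duality is a method from bandit theory (Russo & Van Roy, 2016; Lattimore & Szepesvári, 2019), where logarithmic potentials are also used (Bubeck & Sellke, 2020). The passage to fresh test data follows Xu & Raginsky (2017).

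## 3 Preliminaries

Let $p^{\rm p}$ and $p^{\rm n}$ be the positive and negative distributions on a standard Borel space $\mathcal X$. Labels are $1$ for positive and $0$ for negative. All functions of the data are assumed measurable. Logarithms are natural, and $C,c$ denote positive universal constants.

For a score function $s$ and $0\le\alpha<\beta\le1$, the normalized area under the ROC curve between FPRs $\alpha$ and $\beta$ is

$$
{\rm pAUC}_s(\alpha,\beta)=\mathbb E_{x\sim p^{\rm p}}\,\varphi(F_s(x)),\qquad 
\varphi(u)=\min\Big\{1,\frac{(\beta-u)_+}{\beta-\alpha}\Big\},\tag{1}
$$

where $F_s(x)=p^{\rm n}\{x':s(x')\ge s(x)\}$.

More generally, a *population metric* is a function $\mathcal M(\mu,\nu)\in[0,1]$ of the distributions $\mu,\nu$ of the score under $p^{\rm p},p^{\rm n}$. We also write it as $\mathcal M(s)$. It is *estimable* if, for every $\epsilon>0$, there are $k$ and a $[0,1]$-valued function $\widehat{\mathcal M}$ of $k$ draws from each of $\mu$ and $\nu$ such that

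$$
\mathbb E\,|\widehat{\mathcal M}-\mathcal M(\mu,\nu)|\le\epsilon\quad\text{for all }\mu,\nu.\tag{2}
$$

This condition concerns one fixed score function at a time. Accuracy, the AUC and the pAUC satisfy it.

## 4 Proposed Method

We state the setting in Section 4.1 and the selection rule in Section 4.2. Section 4.3 applies the rule to population metrics.

### 4.1 Problem Setting

We observe $N^{\rm p}$ draws from $p^{\rm p}$ and $N$ draws from $p=\pi p^{\rm p}+(1-\pi)p^{\rm n}$, all independent. The class-prior $\pi\in(0,1)$ is known.

A learner and a test-set metric together define a function

$$
T:\mathcal X^m\times(\mathcal X^k\times\mathcal X^l)\to[0,1].
$$

Its value is the performance obtained by training with the first argument as negatives and testing on $k$ negatives and $l$ positives. Let $X^{\rm n}\sim(p^{\rm n})^m$ and $Z\sim(p^{\rm n})^k\otimes(p^{\rm p})^l$ be independent of each other and of the PU data. Neither is observed.

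A *selection rule* is a randomized map from the PU data to a tuple $\widetilde X$ of $m$ observed instances. The goal is to make $\mathbb E\,T(\widetilde X,Z)$ nearly as large as $\mathbb E\,T(X^{\rm n},Z)$.

The learner may also use its own labeled positives and random bits. We set these aside from the PU data and condition on them, so that they become part of $T$.

### 4.2 Pseudo-negative Selection with PU Data

**Theorem 4.1.** *Let $0<\epsilon\le1/2$, let $m,k,l\ge\log(1/\epsilon)$ be integers, and put*

$$
\Gamma=\frac{m\,(\pi k+(1-\pi)l)}{(1-\pi)^2\epsilon^2},\qquad n=C\,\Gamma\log\frac{\Gamma}{\pi}.
$$

*Suppose that $N\ge n$ and $N^{\rm p}\ge\pi n$. For every $T$ there is a selection rule, depending only on $T,\pi,\epsilon$, such that for all $p^{\rm p},p^{\rm n}$,*

$$
\mathbb E\,T(\widetilde X,Z)\ \ge\ \mathbb E\,T(X^{\rm n},Z)-\epsilon.\tag{3}
$$

Smaller $m,k,l$ are handled by adding arguments that $T$ ignores. For $k=l$, we have $\Gamma=mk/((1-\pi)^2\epsilon^2)$. Since (3) holds for each distribution, a learner that is unusually good on particular data stays so.

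Algorithm 1 gives the rule. The sizes $a$ and $r$ are specified in Section A.3.

> **Algorithm 1: Pseudo-negative selection**
>
> 1. If $\pi m\le\epsilon$, return the first $m$ unlabeled instances.
> 2. For $i=1,\dots,a+2r$, draw $o_i\sim{\rm Bernoulli}(\pi/(1+\pi))$. Let $x_i$ be an unused positive instance if $o_i=1$, and an unused unlabeled instance otherwise.
> 3. Draw disjoint, uniformly random index tuples $A$ and $R$ of lengths $a$ and $r$.
> 4. Solve the finite zero-sum game (8), in which an adversary chooses the hidden labels.
> 5. Apply the optimal strategy to $(A,R,o_R)$ to obtain pseudo-labels for $x_A$.
> 6. Return the first $m$ instances with pseudo-label $0$. If there are too few, return the first $m$ instances of $x_A$.

The idea is as follows. Whatever distribution the adversary uses, the flags $o_R$ make the hidden labels of a training block and a test block almost independent. A posterior sample of the training labels then performs as well as the true labels, even if it differs from them in many places.

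### 4.3 Metric Maximization with PU Data

Given an estimable metric and a learner $\mathcal A$, let $T$ apply the estimator in (2) to the output of $\mathcal A$. Using (2) on both sides of (3) gives

$$
\mathbb E\,\mathcal M(\mathcal A(\widetilde X))\ge\mathbb E\,\mathcal M(\mathcal A(X^{\rm n}))-3\epsilon.\tag{4}
$$

Under a continuity condition, no other metric admits such a guarantee.

**Theorem 4.2.** *Fix $\pi$ and a countable set $V$ of score values. Let $\mathcal M$ be a population metric on $V$ that is uniformly continuous in total variation. The following are equivalent.*

*(a) $\mathcal M$ is estimable.*

*(b) For all $m$ and $\epsilon>0$ there is $n$ with the following property. Let $\mathcal X$ and a class $\mathcal S\subseteq V^{\mathcal X}$ be countable. For every randomized $\mathcal S$-valued PN learner using $m$ instances per class, some $\mathcal S$-valued PU learner with $N=N^{\rm p}=n$ loses at most $\epsilon$ in expected metric, for all $p^{\rm p},p^{\rm n}$.*

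*(c) The property in (b) holds for learners that use only one negative instance.*

For example, consider one minus the expected calibration error $\sum_v|\pi\mu(v)(1-v)-(1-\pi)\nu(v)v|$ on $V=\mathbb Q\cap[0,1]$. This metric is Lipschitz in total variation but not estimable. Indeed, take $D$ scores close to $\pi$, and let $\mu,\nu$ be either both uniform or uniform on complementary random halves. The errors are about $0$ and $2\pi(1-\pi)$, yet $o(\sqrt D)$ draws cannot distinguish the two cases. For this metric, no PU sample size independent of the model class replaces even one negative.

For the pAUC, a thresholded $T$ gives a better dependence on $\epsilon$ than (4).

**Corollary 4.3.** *Let $\mathcal A$ use $m$ negatives and $m'$ positives. Fix a target value $v$ and $0<\epsilon\le1/2$, and put*

$$
\Gamma=\frac{m}{(1-\pi)^2\epsilon^2}\Big(\frac{\pi\beta}{(\beta-\alpha)^2}+1-\pi\Big),\qquad n=C\,\Gamma\log\frac\Gamma\pi.
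$$

*If $N\ge n$ and $N^{\rm p}\ge m'+\pi n$, there is a selection rule with the following property. On every distribution where $\mathcal A(X^{\rm n})$ has ${\rm pAUC}(\alpha,\beta)\ge v$ with probability at least $0.9$, $\mathcal A(\widetilde X)$ has ${\rm pAUC}(\alpha,\beta)\ge v-\epsilon$ with probability at least $0.8$.*

## 5 Lower Bounds

The first bound shows that the factors $m$, $k$ and $\epsilon^{-2}$ must be multiplied.

**Theorem 5.1.** *For each $\pi$ there is $c_\pi>0$ such that the following holds. For all $m,k\ge1$ and $\epsilon\le c_\pi$, there are $\mathcal X$ and a function $T$ ignoring the test positives such that any procedure that satisfies (3) for all distributions with $N=N^{\rm p}=n$ needs*

$$
n\ge\frac{c_\pi\,mk}{\epsilon^2\log(k/\epsilon)}.
$$

*The procedure may output any element of $\mathcal X^m$.*

The second bound concerns the pAUC and allows arbitrary score functions as output. Put $\kappa=\pi/(1-\pi)$.

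**Theorem 5.2.** *Let $\beta\le10^{-4}\min\{1,\kappa\}$ and $m\ge1/\beta$. There is a family of distributions on each of which one PN learner with $m$ negatives attains ${\rm pAUC}(0,\beta)\ge0.49$ with probability at least $0.9$. If*

$$
N^{\rm p}\le c\,\kappa^2m/\beta\qquad\text{or}\qquad N\le c\,\kappa^2m/(\pi\beta),
$$

*then every PU learner has expected ${\rm pAUC}(0,\beta)\le0.3$ on some member of the family.*

In this range, Corollary 4.3 with $v=0.49$ and $\epsilon=0.09$ gives expected pAUC at least $0.32$, and $\pi\Gamma=O(\kappa^2m/\beta)$. Both of its sample sizes are therefore optimal up to the logarithm.

## 6 Conclusion

With a known class-prior, pseudo-negative selection matches any PN learner on any estimable metric. For a fixed class-prior and small $\epsilon$, its worst-case cost is the product of the training size, the test size and $\epsilon^{-2}$, up to logarithms. The exact logarithmic factors remain open, as does the question of which learners admit an efficient selection rule.

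## A Theoretical Analysis

We first prove the decorrelation bound and turn it into a selection rule. We then prove the characterization and the lower bounds.

Write $H$ for entropy, $h$ for binary entropy, $I$ for mutual information, and $|w|$ for the number of ones in $w$. Fix $0<\delta\le1/2$ and put $\Lambda=\log(e/\delta)$. Gibbs' inequality with the weights $\delta^{|w|}/(1+\delta)^a$ gives, for random $w\in\{0,1\}^a$,

$$
H(w)\le\mathbb E|w|\log(1/\delta)+a\delta.\tag{5}
$$

In particular, $h(q)\le q\Lambda+\delta$ and $h(\delta)\le\delta\Lambda$.

By Pinsker's inequality, replacing a joint law by the product of its (conditional) marginals changes the mean of a $[0,1]$-valued function by at most

$$
\sqrt{I/2}\le\eta+I/(8\eta)\qquad\text{for every }\eta>0,\tag{6}
$$

where $I$ is the corresponding (conditional) mutual information.

### A.1 Decorrelation by Revealing Only Positive Labels

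Define the convex potential and its Bregman divergence

$$
\Phi(q)=-h(q)-\log(1-q+\delta),\qquad D_\Phi(u,q)=\Phi(u)-\Phi(q)-\Phi'(q)(u-q).
$$

For random bits $Y,Y'$, let

$$
J(Y,Y')=\mathbb P(Y'=1)\,D_\Phi\big(\mathbb P(Y=1\mid Y'=1),\,\mathbb P(Y=1)\big),
$$

with $J=0$ if either bit is constant. The logarithmic term in $\Phi$ controls dependence between two rare negatives, which the entropy term would miss.

**Lemma A.1.** $I(Y;Y')\le8J(Y,Y')+8J(Y',Y)+h(\delta)$.

*Proof.* Assume that neither bit is constant. Let $q,q'$ be their means and $g$ their covariance, and put $p=1-q$, $p'=1-q'$. By symmetry, assume $p\le p'$. If $p\le\delta$, then $I(Y;Y')\le h(p)\le h(\delta)$. So let $p>\delta$.

With $\psi(u,v)=u\log(u/v)-u+v\ge0$,

$$
I(Y;Y')=\psi(qq'+g,qq')+\psi(pq'-g,pq')+\psi(qp'-g,qp')+\psi(pp'+g,pp').
$$

The contribution of $-h$ to $J(Y,Y')$ is the sum of the first two terms. Its contribution to $J(Y',Y)$ is the sum of the first and third. The fourth term is at most $g^2/(pp')\le g^2/p^2$.

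The contribution of the logarithmic term to $J(Y,Y')$ is $q'(z-\log(1+z))$, where $z=-g/(q'(p+\delta))>-1$. Since $pp'+g\ge0$, we have $q'z\le p'$, and hence $q'\max\{1,1+z\}\le1$. Therefore

$$
q'(z-\log(1+z))\ge\frac{q'z^2}{2\max\{1,1+z\}}\ge\frac{(q'z)^2}{2}=\frac{g^2}{2(p+\delta)^2}\ge\frac{g^2}{8p^2}.
$$

Eight times this contribution bounds the fourth term. All contributions are nonnegative, so the claim follows. ∎

Let $1\le b\le r$ and $M=a+2r$. Cut a uniformly random ordering $\sigma$ of $[M]$ into tuples $A,R,U$ of lengths $a,r,r$. Let $B$ be the first $b$ entries of $U$. Given $y\in\{0,1\}^M$, the flag $o_i$ is $y_i$ times an independent fair bit. The ordering is independent of $(y,o)$.

**Lemma A.2.** *Let $y$ have any distribution, and put $\bar q=\mathbb E|y|/M$. Let $t$ be independent and uniform on $\{0,\dots,r-1\}$, and let $\mathcal F=(\sigma,t,o_{R_{\le t}})$. Then*

$$
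I(y_A;y_B\mid\mathcal F)\le ab\Lambda\,(64\bar q/r+33\delta).
$$

*Proof.* The chain rule gives

$$
I(y_A;y_B\mid\mathcal F)=\sum_{i\le a}\sum_{j\le b}I(y_{A_i};y_{B_j}\mid\mathcal F,y_{A_{<i}},y_{B_{<j}}).\tag{7}
$$

Fix $i,j$. For each $t$, let $\mathcal H_t$ record the indices $A_{<i},B_{<j},R_{\le t}$ and the values $y_{A_{<i}},y_{B_{<j}},o_{R_{\le t}}$. The law of $y$ given $(\sigma,\mathcal H_t)$ depends only on $\mathcal H_t$. Let $J_t(u,v)$ denote $J(y_u,y_v)$ under this law.

Given $\mathcal H_t$, the unrecorded entries of $\sigma$ are uniformly ordered. Hence

$$
\mathbb E J_t(A_i,B_j)=\mathbb E J_t(B_j,A_i)=\mathbb E J_t(A_i,R_{t+1})=:e_t.
$$

The sequence $q_t=\mathbb P(y_{A_i}=1\mid\sigma,\mathcal H_t)$ is a martingale with mean $\bar q$. The next flag equals $1$ with half the conditional probability of $y_{R_{t+1}}=1$. In that case, the law of $y$ is updated by conditioning on $y_{R_{t+1}}=1$. The expected increment of $\Phi(q_t)$ is the expected Bregman divergence, which is nonnegative for either value of the flag. Thus

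$$
\mathbb E\Phi(q_{t+1})-\mathbb E\Phi(q_t)\ge e_t/2.
$$

Sum over $t$ and apply Jensen's inequality at both ends:

$$
\frac12\sum_{t<r}e_t\le\mathbb E\Phi(y_{A_i})-\Phi(\bar q)\le h(\bar q)+\bar q\log\frac{1+\delta}\delta\le2\bar q\Lambda+\delta.
$$

By Lemma A.1, each term of (7) is at most

$$
\frac{16}r\sum_{t<r}e_t+h(\delta)\le\frac{32(2\bar q\Lambda+\delta)}r+\delta\Lambda\le\Lambda\Big(\frac{64\bar q}r+33\delta\Big).\qquad∎
$$

### A.2 Pseudo-labeling a Random Block

**Proposition A.3.** *Let $z_i=(x_i,y_i)$, $i\le M$, be i.i.d. with $\mathbb P(y_i=1)=q>0$, and let the flags be as above. Let $f$ be a $[0,1]$-valued function of two labeled samples of sizes $a$ and $b$. There is a randomized map from $(x_1,\dots,x_M,A,R,o_R)$ to $\tilde y\in\{0,1\}^a$, depending only on $f,q,r$, such that*

$$
\mathbb E f((x_A,\tilde y),Z')\ge\mathbb E f(z_A,Z')-10\sqrt{\frac{qab\log(2er/q)}r},
$$

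*where $Z'$ is a fresh labeled sample of size $b$.*

*Proof.* Take $\delta=q/(2r)$, $\eta=2\sqrt{qab\Lambda/r}$ and $\lambda=b\Lambda/(4\eta r)$.

*Step 1: a finite game.* Fix $x_1,\dots,x_M$. An adversary chooses $y\in\{0,1\}^M$, and the selector chooses a map from $(A,R,o_R)$ to $\tilde y$. The selector's loss is

$$
\mathbb E_{\sigma,o}\big[f(z_A,z_B)-f((x_A,\tilde y),z_B)+\lambda|\tilde y|\big]-\frac{ab\Lambda}{8\eta}\Big(\frac{66|y|}{Mr}+33\delta\Big).\tag{8}
$$

Against any mixed strategy of the adversary, the selector can draw $t$ as in Lemma A.2 and sample $\tilde y$ from the law of $y_A$ given $\mathcal F$. This is allowed because that law depends only on $(A,R_{\le t},o_{R_{\le t}})$.

Under this strategy, $\mathbb E|\tilde y|=a\bar q$, and $\tilde y$ is independent of $y_B$ given $\mathcal F$. By (6) and Lemma A.2, the expected loss is at most $\eta$. The finite minimax theorem therefore gives a mixed strategy with loss at most $\eta$ for *every* $y$.

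Choose the optimal mixed strategy of least Euclidean norm. It is a Borel function of the payoff matrix, hence of the instances and of any variables on which we have conditioned. Averaging over the data, and noting that $(z_A,z_B)$ has the law of $(z_A,Z')$, gives

$$
\mathbb Ef(z_A,Z')-\mathbb Ef((x_A,\tilde y),z_B)+\lambda\mathbb E|\tilde y|\le\eta+\frac{ab\Lambda}{8\eta}\Big(\frac{66q}r+33\delta\Big).\tag{9}
$$

*Step 2: fresh test data.* The selector sees the instances in $B$ but not the ordering of $U$. Take $g=\lfloor r/b\rfloor\ge r/(2b)$ consecutive blocks $B^1=B,\dots,B^g$ of length $b$ in $U$. Given $(\sigma,x_A)$, the samples $z_{B^j}$ are independent, so

$$
\sum_{j\le g}I(\tilde y;z_{B^j}\mid\sigma,x_A)\le H(\tilde y).
$$

The terms are equal by symmetry. Also, $z_B$ is independent of $(\sigma,x_A)$. With (5), this yields

$$
I(\sigma,x_A,\tilde y;\,z_B)\le\frac{2b}r\big(\Lambda\mathbb E|\tilde y|+a\delta\big).
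$$

By (6),

$$
\mathbb Ef((x_A,\tilde y),z_B)-\mathbb Ef((x_A,\tilde y),Z')\le\eta+\lambda\mathbb E|\tilde y|+\frac{ab\delta}{4\eta r}.\tag{10}
$$

Adding (9) and (10) cancels $\lambda\mathbb E|\tilde y|$. The total loss is at most $2\eta+11qab\Lambda/(\eta r)\le10\sqrt{qab\Lambda/r}$. ∎

### A.3 Guarantees for the Selection Rule

*Proof of Theorem 4.1.* If $\pi m\le\epsilon$, the first $m$ unlabeled instances are all negative with probability at least $1-\epsilon$, which proves (3). Assume $\pi m>\epsilon$, and set

$$
a=\Big\lceil\frac{24m}{1-\pi}\Big\rceil,\qquad b=\Big\lceil\frac{24k}{1-\pi}+\frac{12l}\pi\Big\rceil,\qquad r=\lceil C'\Gamma\log(\Gamma/\pi)\rceil,
$$

with $C'$ a large universal constant. We have $\pi ab=O(\Gamma\epsilon^2)$, $\pi a\ge\epsilon$ and $\pi b\ge1$. Thus $a,b\le r$, and we can choose $C$ so that $n\ge6M$.

First suppose that the supply of positives is unlimited. In step 2 of Algorithm 1, let $y_i$ be the true label of $x_i$. The events $\{y_i=1,o_i=1\}$ and $\{y_i=1,o_i=0\}$ both have probability $\pi/(1+\pi)$, and $x_i\sim p^{\rm p}$ on each. Proposition A.3 therefore applies with $q=2\pi/(1+\pi)$.

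Define $f$ by applying $T$ to the following inputs. From the first sample, take the $m$ instances chosen as in step 6. From the second, take the first $k$ negatives and the first $l$ positives, setting $f=0$ if there are too few. Then

$$
\mathbb E\,T(\widetilde X,Z)\ge\mathbb Ef((x_A,\tilde y),Z').
$$

Since $q\ge\pi$ and $1-q\ge(1-\pi)/2$, each of the three relevant counts in $(z_A,Z')$ has mean at least twelve times the required number. By Chernoff's bound, each falls short with probability at most $e^{-5\min\{m,k,l\}}\le\epsilon/16$. Hence

$$
\mathbb Ef(z_A,Z')\ge\mathbb E\,T(X^{\rm n},Z)-3\epsilon/16.
$$

For large $C'$, the error in Proposition A.3 is at most $\epsilon/2$.

Finally, the number of positives requested is binomial with mean at most $\pi M$, and $\pi M\ge\pi\Gamma\ge1/\epsilon$. It exceeds $N^{\rm p}\ge6\pi M$ with probability at most $2^{-6\pi M}\le\epsilon/16$. On that event, return any $m$ instances. The errors sum to less than $\epsilon$. ∎

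*Proof of Corollary 4.3.* Estimate (1) by replacing $F_s$ with its empirical version $\widehat F_s$ on $k$ negatives and averaging over $l$ positives. If $F_s(x)\le\beta$, the Lipschitz property of $\varphi$ gives

$$
\mathbb E|\varphi(\widehat F_s(x))-\varphi(F_s(x))|\le\frac{\sqrt{\beta/k}}{\beta-\alpha}.
$$

The same bound holds if $F_s(x)>\beta$, since then $\varphi(F_s(x))=0$, and $\mathbb E\varphi(\widehat F_s(x))$ is nonincreasing in $F_s(x)$. Averaging over the positives adds at most $l^{-1/2}$.

By Markov's inequality, $k=O(\beta/((\beta-\alpha)^2\epsilon^2))$ and $l=O(\epsilon^{-2})$ give error at most $\epsilon/2$ with probability $0.99$. Let $T$ indicate that the estimate for the output of $\mathcal A$ is at least $v-\epsilon/2$. Under the hypothesis, $\mathbb E\,T(X^{\rm n},Z)\ge0.89$.

Theorem 4.1 with accuracy $0.05$ gives $\mathbb E\,T(\widetilde X,Z)\ge0.84$. Since $Z$ is independent of $\mathcal A(\widetilde X)$, the true pAUC is at least $v-\epsilon$ with probability at least $0.83$. ∎

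### A.4 Necessity of Estimability

We use a construction in which negatives carry hints that PU data conceal. For $\theta\in\{0,1\}^d$, define distributions on $\{0,1,\dots,d\}$ by

$$
P_\theta(j)=\frac{(1-\pi)(1-\theta_j)}{2d},\qquad Q_\theta(j)=\frac{\pi\theta_j}{2d}\qquad(j\ge1),
$$

with the remaining mass on $0$. A nonzero draw $j$ from $Q_\theta$ certifies that $\theta_j=1$. In contrast:

- **(H1)** The mixture $\pi P_\theta+(1-\pi)Q_\theta$ does not depend on $\theta$.
- **(H2)** Changing $\theta_j$ from $0$ to $1$ multiplies the likelihood of $n$ draws from $P_\theta$ by at most $e^{n/d}$.

For (H2), only the mass $P_\theta(0)\ge1/2$ increases, and it increases by at most $1/(2d)$.

*Proof of Theorem 4.2.* Inequality (4) shows that (a) implies (b), and (b) contains (c). Assume (c). Fix $v_0\in V$ and $\gamma\in(0,1)$, and let

$$
\mathcal M_\gamma(\mu,\nu)=\mathcal M\big(\gamma\delta_{v_0}+(1-\gamma)\mu,\ \gamma\delta_{v_0}+(1-\gamma)\nu\big),
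$$

where $\delta_{v_0}$ is a point mass. By uniform continuity, $\mathcal M_\gamma\to\mathcal M$ uniformly as $\gamma\to0$. It suffices to show that $\mathcal M_\gamma$ is estimable.

Fix $\epsilon$, take $n$ from (c), and put $g=\gamma\pi/32$, $d=\lceil n/g\rceil$ and $\tau=g/(2d)$. Let *band* $i$ be the set of pairs $(\mu,\nu)$ with $\mathcal M_\gamma\in[i\epsilon,(i+1)\epsilon)$. Call two nonempty bands $i>i'$ *far* if $i-i'>2/g$.

*Claim.* For far bands, any two finite mixtures $K_1,K_0$ of their respective laws $\mu^{2n}\otimes\nu^{2n}$ have total variation distance greater than $\tau$.

Suppose otherwise. Draw $\theta$ uniformly, and independently for each $j$ draw $(\mu_j,\nu_j)$ from the mixing distribution of $K_{\theta_j}$. On $\mathcal X=\{0,\dots,d\}\sqcup V^d$, set

$$
p^{\rm p}=\gamma P_\theta+(1-\gamma)\bigotimes_j\mu_j,\qquad p^{\rm n}=\gamma Q_\theta+(1-\gamma)\bigotimes_j\nu_j.
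$$

Let $s_j$ equal $v_0$ on $\{0,\dots,d\}$ and the $j$th coordinate on $V^d$. Put $\mathcal S=\{s_1,\dots,s_d\}$. Then $\mathcal M(s_j)=\mathcal M_\gamma(\mu_j,\nu_j)$.

The PN learner outputs $s_j$ if its negative instance is a hint $j\ge1$, and a uniformly random member of $\mathcal S$ otherwise. With $u=|\theta|/d$, it picks an index with $\theta_j=1$ with probability

$$
\mathbb E\big[u+\tfrac{\gamma\pi}2u(1-u)\big]\ge\tfrac12+2g.
$$

By (H1), the PU data can be simulated from $n$ draws from $P_\theta$ and one draw from each $K_{\theta_j}$. Replacing each of the latter by a draw from $K_0$ changes the joint law with $\theta$ by at most $d\tau$. After this replacement, (H2) bounds the posterior odds of each $\theta_j=1$ by $e^{n/d}$. Any PU learner thus picks an index with $\theta_j=1$ with probability at most

$$
\tfrac12+\tfrac n{4d}+d\tau\le\tfrac12+g.
$$

Its average loss against the PN learner is at least $g(i-i')\epsilon-\epsilon>\epsilon$. This contradicts (c) and proves the claim.

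We finish with the classical testing argument of Le Cam and Kraft. Apply Hahn–Banach separation in $\ell^1(V^{4n})$ to the convex hulls of two far bands. It gives a $[0,1]$-valued statistic whose means on the two bands are separated by a gap of at least $\tau$. Averaging independent copies gives a test between the bands with error at most $\epsilon^2$.

Run all these tests. Output $i\epsilon$ for a nonempty band $i$ that wins all its tests, or $0$ if there is none. With probability at least $1-\epsilon$, the true band wins all its tests, so the chosen band is not far from it. The expected error is at most $(2/g+2)\epsilon$. Since $g$ does not depend on $\epsilon$, $\mathcal M_\gamma$ is estimable. ∎

### A.5 Proofs of the Lower Bounds

*Proof of Theorem 5.1.* Put $d=\lfloor mk\pi^2/(1000\epsilon)^2\rfloor$ and $\rho=\sqrt{mk/d}$. For small $c_\pi$, we have $d\ge m$ and $1000\epsilon/\pi\le\rho\le2000\epsilon/\pi$. Let $\theta$ be uniform and $G_\theta=\mathcal N(\theta/\sqrt d,{\rm Id})$. On $\{0,\dots,d\}\sqcup\mathbb R^d$, set

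$$
p^{\rm p}=\tfrac12P_\theta+\tfrac12G_\theta,\qquad p^{\rm n}=\tfrac12Q_\theta+\tfrac12G_\theta.
$$

Let $S$ be the set of nonzero hints in the training tuple, and let $w_1,\dots,w_K$ be the test negatives lying in $\mathbb R^d$. Put $T=1/2$ if $K=0$. Otherwise, let $T$ be the probability over $\zeta\sim\mathcal N(0,K(m-|S|))$ that

$$
\zeta+\sum_{i\le K}\sum_{j\in S}\Big(w_{ij}-\frac1{2\sqrt d}\Big)>0.
$$

Write $D=m^{-1}\sum_{j\in S}(\theta_j-1/2)$, and let $\Psi$ be the standard normal distribution function. Given $(\theta,S,K)$, the mean of $T$ is $\Psi(\rho D\sqrt{K/k})$. Since $|D|\le1/2$ and $K$ is independent of $(\theta,S)$, Taylor's theorem gives

$$
\Big|\mathbb E\,T-\tfrac12-\Psi'(0)\,\rho\,\mathbb E\sqrt{K/k}\;\mathbb ED\Big|\le\Psi'(0)\rho^3/48.\tag{11}
$$

Here $\mathbb E\sqrt{K/k}\ge\mathbb EK/k=1/2$.

With true negatives, $D=|S|/(2m)$ and $\mathbb E|S|=\frac d2(1-(1-\frac\pi{4d})^m)\ge\pi m/16$. Hence $\mathbb ED\ge\pi/32$.

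By (H1), PU data can be simulated from $n$ draws from $P_\theta$ and $2n$ draws from $G_\theta$. A sufficient statistic for the latter is $g_j=\lambda\theta_j+\xi_j$, $j\le d$, with $\lambda=\sqrt{2n/d}$ and independent standard normal $\xi_j$. By (H2), the posterior log-odds of $\theta_j=1$ are at most $n/d+\lambda g_j-\lambda^2/2=\lambda g_j$. The posterior mean of $\theta_j-1/2$ is therefore at most $\lambda(g_j)_+/4$.

Put $t=\sqrt{2\log(d/m)}$. Since $|S|\le m$ and $\mathbb E(\xi_j-t)_+\le e^{-t^2/2}=m/d$, every PU procedure has

$$
\mathbb ED\le\frac\lambda{4m}\Big(m(\lambda+t)+\sum_j\mathbb E(\xi_j-t)_+\Big)\le\frac\lambda4(\lambda+t+1).
$$

This is at most $\pi/64$ if $n\le c\pi^2d/\log(ed/m)$. In that case, (11) shows that the average loss is at least $\Psi'(0)(\pi\rho/128-\rho^3/24)$, which exceeds $\epsilon$ for small $c_\pi$. Substituting $d$ gives the theorem. ∎

*Proof of Theorem 5.2.* We use Assouad's method. Put $d=\lfloor\beta m\rfloor\ge\beta m/2$, $w=100\beta$ and $\xi=w/\kappa\le0.01$. The space consists of a point $0$ and $2d$ cells $(j,\pm1)$. For $\theta\in\{\pm1\}^d$, call $(j,\theta_j)$ *bad* and $(j,-\theta_j)$ *good*.

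Let $p^{\rm n}$ put mass $w/d$ on each bad cell and the rest on $0$. We use two choices of $p^{\rm p}$.

- **Family I.** Good cells have mass $(1+\xi)/(2d)$ and bad cells have mass $(1-\xi)/(2d)$. Then $p$ does not depend on $\theta$. Flipping $\theta_j$ gives Kullback–Leibler divergence $\frac\xi d\log\frac{1+\xi}{1-\xi}\le3\xi^2/d$ per positive instance.
- **Family II.** All cells have mass $1/(2d)$. Then $p^{\rm p}$ does not depend on $\theta$. Flipping $\theta_j$ gives divergence $\frac{\pi\xi}d\log(1+2\xi)\le2\pi\xi^2/d$ per unlabeled instance.

The PN learner gives score $1$ to cells absent from its negative sample and score $0$ elsewhere. The negative mass of the unseen bad cells has mean at most $we^{-100}$. It is therefore at most $\beta/100$ with probability at least $0.9$. On that event, the good cells contribute at least $0.49$ to (1).

Now consider a PU learner. Use Family I if the bound on $N^{\rm p}$ holds, and Family II otherwise. For small $c$, Pinsker's inequality shows that flipping any $\theta_j$ changes the law of the data by at most $0.1$ in total variation.

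Order the cells by the learner's score, breaking ties in a fixed way. Let $L$ be the top $d$ cells and $u$ the fraction of them that are bad. For uniform $\theta$ and each $j$,

$$
\mathbb P((j,\theta_j)\in L)\ge\mathbb P((j,-\theta_j)\in L)-0.1.
$$

Summing over $j$ gives $\mathbb Eu\ge0.45$.

Only cells with $F_s<\beta$ contribute to (1). They form an initial segment $W$ of the order and have total negative mass below $\beta$. Thus $W$ contains at most $d/100$ bad cells.

If $W\subseteq L$, then $|W|\le(1.01-u)d$. Otherwise $L\subseteq W$, so $u\le0.01$ and $|W|\le1.01d\le(1.02-u)d$. Each cell has positive mass at most $1.01/(2d)$. Hence

$$
\mathbb E\,{\rm pAUC}(0,\beta)\le0.505\,(1.02-0.45)<0.3.
$$

This is an average over $\theta$, so the bound holds for some $\theta$. ∎
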